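# The Complexity of Local Minimax Points in Polynomial Games: Third-Level Hardness and a Classification by Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Local minimax points are widely used as a tractable substitute for global solutions of nonconvex minimax problems. We study their worst-case complexity for polynomial objectives. For quadratic objectives on a box, we prove that deciding whether a local minimax point exists is $\Sigma_3^p$-hard, whereas an $\epsilon$-optimal global solution can be computed with a $\Sigma_2^p$ oracle. Unless the polynomial hierarchy collapses, that oracle is not enough to find a local minimax point, even if one is promised to exist and inverse-polynomial errors are allowed.

For unconstrained polynomials of fixed degree, we determine the exact complexity within the hierarchy of the theory of the reals. From degree four on, recognizing a local minimax point is $\Pi_2\mathbb R$-complete and deciding existence is $\Sigma_3\mathbb R$-complete. For cubics, and for concave followers in any degree at least three, the two problems are $\Pi_1\mathbb R$-complete and $\Sigma_2\mathbb R$-complete. The cubic case rests on a rounding theorem showing that a semidefinite relaxation of cubic maximization is exact up to a polynomial enlargement of the radius.

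## 1 Introduction

A minimax problem describes a sequential game in which a leader chooses $x$ and a follower responds with $y$. Adversarial training and generative adversarial networks are standard examples. We write the problem as
$$\min_{x\in X}\max_{y\in Y} f(x,y),\qquad X\subseteq\mathbb R^m,\quad Y\subseteq\mathbb R^n. \tag{P}$$
Solving (P) globally is intractable in general. Jin et al. (2020) therefore proposed *local minimax points*, which respect the order of play but allow only small deviations.

Many algorithms now target these points. Chen et al. (2021) introduce them as the computationally tractable alternative to global solutions. For nonconvex-strongly-concave $f$, they relate them to second-order stationary points of the envelope $\Phi(x)=\max_y f(x,y)$, and give a globally convergent cubic regularization method. Such guarantees concern second-order conditions, which agree with local minimaxity only at nondegenerate points. For example, the origin is second-order stationary for the envelope of $x^3-y^2$, but it is not a local minimax point.

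To our knowledge, the complexity of the notion itself has been determined only for unconstrained quadratics. This leads to the following question.

- **Q:** *How hard is it to recognize and to find local minimax points? Is it easier than solving (P) globally?*

For minimization on a compact set, every global solution is a local one, so the local problem cannot be the harder of the two. We show that this order can reverse in minimax optimization.

### 1.1 Our Contributions

We work in the Turing model, with rational polynomials of fixed degree and with the dimensions as part of the input. *Recognition* asks whether a given rational point is a local minimax point. *Existence* asks whether $f$ has one. Table 1 summarizes the results.

**Local versus global.** For quadratics on a box, existence is $\Sigma_3^p$-hard, while $\epsilon$-optimal global solutions need only a $\Sigma_2^p$ oracle. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with that oracle finds a local minimax point under the promise that one exists. The same holds for approximate local minimax points in the sense of Definition 2 (Theorem 1).

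**Classification by degree.** For unconstrained problems, we prove matching upper and lower bounds in every degree $d\ge3$ (Theorem 2). Hardness begins with cubics satisfying $\nabla_{22}f=-I$. As a by-product, deciding whether a quartic polynomial has a local minimizer is $\Sigma_2\mathbb R$-complete.

**A certificate for cubics.** A cubic in $n$ variables that is negative on the ball of radius $4n^4\delta$ has a semidefinite certificate of negativity on $[-\delta,\delta]^n$ (Theorem 3). This removes the follower's quantifier in degree three.

**Table 1.** Complexity of local minimax points.

| Objective | Domain | Recognition | Existence | Reference |
|---|---|---|---|---|
| degree $\le2$ | unconstrained | in P | in P | Zhang et al. (2022) |
| degree 3 | unconstrained | $\Pi_1\mathbb R$-complete | $\Sigma_2\mathbb R$-complete | Theorem 2 |
| degree $d\ge3$, (strongly) concave in $y$ | unconstrained | $\Pi_1\mathbb R$-complete | $\Sigma_2\mathbb R$-complete | Theorem 2 |
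| degree $d\ge4$ | unconstrained | $\Pi_2\mathbb R$-complete | $\Sigma_3\mathbb R$-complete | Theorem 2 |
| degree 2 | box | $\Pi_2^p$-hard | $\Sigma_3^p$-hard | Theorem 1 |

Our hard instances are degenerate, so these results do not conflict with known guarantees for approximate second-order stationarity.

### 1.2 Other Related Works

**Algorithms for local minimax points.** Wang et al. (2020) proved local convergence of Follow-the-Ridge. Luo et al. (2022) developed a cubic Newton method concurrently with Chen et al., and Zhou et al. (2026) obtained a near-optimal dependence on the condition number. Hu and Simchi-Levi (2026) study methods with gradient and comparison oracles. Ma et al. (2023) introduced *calm* local minimax points, at which the follower's response is at most proportional to the leader's move.

**Local minimization.** Murty and Kabadi (1987) proved that recognizing a local minimizer of a quartic is coNP-hard. Ahmadi and Zhang (2022a) showed that cubics admit polynomial-time recognition and a semidefinite approach to existence. They also proved that existence is NP-hard for quartics (Ahmadi and Zhang, 2022b). These are the closest earlier works, and our program of classifying by degree follows them.

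**Hardness of minimax problems.** Global min-max problems are classical examples at the second level of the polynomial hierarchy (Ko and Lin, 1995). Daskalakis et al. (2021) and Bernasconi et al. (2026) proved PPAD-hardness for constrained first-order solutions, the latter for quadratics. First-order solutions always exist on a box and are a weaker notion than the one studied here.

**The real hierarchy.** We use the normal forms of Schaefer and Štefankovič (2024). Our treatment of "for all sufficiently small $\delta$" by repeated squaring follows their work and that of Bürgisser and Cucker (2009).

## 2 Problem Formulation and Preliminaries

The sets $X$ and $Y$ are either whole spaces or boxes with rational endpoints. The norm $\|\cdot\|$ is Euclidean, and $f^*=f(x^*,y^*)$.

**Definition 1 (Local minimax point; Jin et al., 2020).** A point $(x^*,y^*)\in X\times Y$ is a local minimax point if $y^*$ locally maximizes $f(x^*,\cdot)$ on $Y$ and, for all sufficiently small $\delta>0$, $x^*$ locally minimizes $g_\delta(x)=\max\{f(x,y):y\in Y,\ \|y-y^*\|\le\delta\}$ on $X$.

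The first requirement gives $g_\delta(x^*)=f^*$ for small $\delta$. Hence Definition 1 is equivalent to the following two conditions, which do not depend on the choice of norm.

- **(A)** $y^*$ is a local maximizer of $f(x^*,\cdot)$ on $Y$.
- **(B)** For every $\delta>0$ there is $\varepsilon>0$ such that each $x\in X$ with $\|x-x^*\|\le\varepsilon$ has a response $y\in Y$ with $\|y-y^*\|\le\delta$ and $f(x,y)\ge f^*$.

We also use a version with explicit radii and an error tolerance.

**Definition 2 (Approximate local minimax point).** Let $K\ge1$, $r>0$ and $\eta\ge0$. We call $(x^*,y^*)\in X\times Y$ a $(K,r,\eta)$-point if the following hold.

- **(A′)** $f(x^*,y)\le f^*+\eta$ for all $y\in Y$ with $\|y-y^*\|_\infty\le Kr$.
- **(B′)** Each $x\in X$ with $\|x-x^*\|_\infty\le r$ has a response $y\in Y$ with $\|y-y^*\|_\infty\le K\|x-x^*\|_\infty$ and $f(x,y)\ge f^*-\eta$.

Every $(K,r,0)$-point is a calm local minimax point.

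The classes $\Sigma_j^p$ and $\Pi_j^p$ form the polynomial hierarchy. The class $\Sigma_j\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences over the reals with $j$ alternating quantifier blocks, the first being existential. Its complement class is $\Pi_j\mathbb R$. One has $\Sigma_j^p\subseteq\Sigma_j\mathbb R\subseteq\mathrm{PSPACE}$. Theorem 2 uses two known results.

**Fact 1 (Schaefer and Štefankovič, 2024).** Let every quantifier range over a cube $[0,1]^k$, and let $p$ be an integer polynomial whose degree is bounded by a suitable absolute constant. Deciding
$$\exists c\ \ p(c)=0,\qquad \forall b\,\exists c\ \ p(b,c)=0,\qquad \exists a\,\forall b\,\exists c\ \ p(a,b,c)=0$$
is complete for $\Sigma_1\mathbb R$, $\Pi_2\mathbb R$ and $\Sigma_3\mathbb R$, respectively.

**Fact 2 (Renegar, 1992; Basu et al., 2006, Theorem 14.16).** Consider a formula of length $L$ with a bounded number of quantifier blocks and integer polynomials of bounded degree. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and coefficient bit lengths at most $2^{L^{O(1)}}$.

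## 3 Hardness of Local Minimax Points in Quadratic Games

### 3.1 On Local and Global Solutions

**Theorem 1 (Quadratic games on a box).** *Let $f$ be quadratic and let $X\times Y$ be a box.*

1. *Recognition is $\Pi_2^p$-hard, and existence is $\Sigma_3^p$-hard.*
2. *The polynomial hierarchy collapses to $\mathrm P^{\Sigma_2^p}$ if a polynomial-time algorithm with a $\Sigma_2^p$ oracle performs either of these tasks:*
   - *(a) Given $f$ that has a local minimax point, output a point within $\ell_\infty$-distance $1/3$ of one.*
   - *(b) Given $f$ and integers $K,1/r,1/\eta$ in unary such that a $(K,r,0)$-point exists, output a $(K,r,\eta)$-point.*
3. *With a $\Sigma_2^p$ oracle, one can find $(x,y)$ with $\Phi(x)\le\min_X\Phi+\epsilon$ and $f(x,y)\ge\Phi(x)-\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$.*

Item 3 is a standard observation, included for comparison. Items 2(b) and 3 compare approximate local and approximate global solutions on the same class of games. Under the stated assumption on the hierarchy, the local ones are harder to find.

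The extra level arises because three choices are involved: the location of the point, the direction of the leader's small move, and the follower's small response. We use them for the three blocks of a quantified Boolean formula.

### 3.2 The Reduction

Let $F(a,b,c)$ be a 3-CNF formula with $a,b,c\in\{0,1\}^k$. Call $a$ a *witness* if $\forall b\,\exists c\ F(a,b,c)$. Deciding whether a witness exists is $\Sigma_3^p$-complete, and testing a given $a$ is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

The leader has variables $u\in[-1,1]^k$ and $w\in[-1,1]$. The follower has variables $\alpha\in[0,1]^k$, $\sigma,\bar\sigma\in[0,1]$ and $z\in[0,1]^\nu$. The vector $z$ consists of:

- a scale $t$;
- a pair $d_i,\bar d_i$ for each $i\le k$;
- a coordinate $z_\ell$ for each of the $6k$ literals $\ell$;
- a slack $e_j$ for each clause $C_j$.

Consider the linear equations
$$u_i=d_i-\bar d_i,\qquad t=\sum_i(d_i+\bar d_i),\qquad z_\ell+z_{\neg\ell}=t,\qquad \sum_{\ell\in C_j}z_\ell=t+e_j, \tag{3.1}$$
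and the products
$$z_\ell z_{\neg\ell},\quad d_iz_{\neg b_i},\quad \bar d_iz_{b_i},\quad (1-\alpha_i)z_{a_i},\quad \alpha_iz_{\neg a_i},\quad \alpha_i(1-\alpha_i). \tag{3.2}$$
Let $\Pi$ be the sum of the squared residuals of (3.1) and of all the products (3.2). Each of these terms is nonnegative on the box. Let $S$ be the average of the coordinates of $z$, and define
$$f=-\Pi-(\sigma+\bar\sigma-S)^2-\sigma\bar\sigma+w(\sigma-\bar\sigma). \tag{3.3}$$

The last three terms exclude unwanted solutions. When $S>0$, they offer the follower two separated best responses, $(\sigma,\bar\sigma)=(S,0)$ and $(0,S)$, and the leader can exploit either one by changing $w$. The two responses merge as $S\to0$, so a follower at $S=0$ can reach both. This adapts the mechanism by which Jin et al. (2020) show that a global minimax point need not be local.

Let $P_a$ be the point with $\alpha=a$ and all other variables zero.

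**Proposition 1.** *Let $K=2k$, $r=1/(8k)$ and $\eta=\nu^{-C}$, where $C$ is a sufficiently large absolute integer constant. The game (3.3) has the following properties.*

1. *If $a$ is a witness, then $P_a$ is a $(K,r,0)$-point.*
2. *Every local minimax point equals $P_a$ for some witness $a$.*
3. *Every $(K,r,\eta)$-point satisfies $\|\alpha-a\|_\infty\le1/3$ for some witness $a$.*

## 4 Exact Complexity of Unconstrained Polynomial Games

**Theorem 2 (Classification by degree).** *Let $X=\mathbb R^m$ and $Y=\mathbb R^n$, and let $f$ have degree at most a fixed $d$.*

1. *If $d\ge4$, recognition is $\Pi_2\mathbb R$-complete and existence is $\Sigma_3\mathbb R$-complete.*
2. *Let $d\ge3$, and suppose that $f$ has degree at most three in $y$, or is promised to be concave in $y$. Then recognition is $\Pi_1\mathbb R$-complete and existence is $\Sigma_2\mathbb R$-complete. Hardness holds already for cubics with $\nabla_{22}f=-I$.*

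For comparison, the global question "is there an $x$ with $f(x,y)\le\theta$ for all $y$?" lies in $\Sigma_2\mathbb R$ in every degree.

Both reductions start from a polynomial $p$ as in Fact 1. Consider the following system in $\alpha,b,c\in\mathbb R^k$, $\xi\in\mathbb R^{2k}$ and slacks $\rho$:
$$\|\xi\|^2=1,\qquad b_i(\xi_i^2+\xi_{k+i}^2)=\xi_i^2,\qquad p(\alpha,b,c)=0,\qquad v(1-v)=\rho_v^2. \tag{4.1}$$
The last equation is imposed for every coordinate $v$ of $\alpha,b,c$, and forces that coordinate into $[0,1]$. Call $(\alpha,\xi)$ *solvable* if it extends to a solution.

Lemma 2 converts (4.1) into a tuple $q(z)$ of quadratic forms. Here $z$ contains a homogenizing variable $t$, and blocks $A$ and $U$ that represent $t\alpha$ and $t\xi$.

**Proposition 2 (Quartic games).** *Give the leader $U$ and a scalar $w$. Give the follower $a\in\mathbb R^k$, a scalar $\sigma$ and the remaining coordinates of $z$. Let*
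$$f=w\sigma-(\sigma^2-\|z\|^2)^2-\|q(z)\|^2-\|A-ta\|^2. \tag{4.2}$$
*The local minimax points are exactly the points with $z=0$, $\sigma=w=0$ and $a\in[0,1]^k$ such that every $b\in[0,1]^k$ has some $c\in[0,1]^k$ with $p(a,b,c)=0$.*

For the second reduction, take $p=p(b,c)$ and omit $\alpha$ from (4.1).

**Proposition 3 (Strongly concave cubic games).** *Let $x=(a,z,w)$ with $a\in\mathbb R^{2k}$, and let*
$$R(x)=\big(q(z),\ U-ta,\ w-t^2,\ \|a\|^2-1\big),\qquad f(x,y)=tw^2+y^\top R(x)-\tfrac12\|y\|^2. \tag{4.3}$$
*The local minimax points are exactly the points with $y=0$, $z=0$, $w=0$ and $a$ a unit vector that is not solvable. Their $x$-components are exactly the local minimizers of $\Phi=tw^2+\frac12\|R\|^2$.*

Since this $\Phi$ is quartic, we also strengthen the NP-hardness result of Ahmadi and Zhang (2022b).

**Corollary 1.** *Deciding whether a polynomial of degree at most four has a local minimizer is $\Sigma_2\mathbb R$-complete.*

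**Remark 1.** Theorem 2 shows that, unless $\mathrm P=\Sigma_1\mathbb R$, no polynomial-time test characterizes local minimax points even for strongly concave cubic games. The games (4.3) do not satisfy the global gradient Lipschitz and sublevel set assumptions of Chen et al. (2021). Those assumptions guarantee existence, but they have no bearing on the local question of recognition.

**Remark 2.** Every local minimax point in our reductions is calm. All the hardness results therefore also hold for the notion of Ma et al. (2023).

## 5 Why Is a Cubic Follower Easier?

To refute (B), one exhibits a move $x$ and shows that $f(x,\cdot)<f^*$ on a ball. For a concave follower, a tangent plane certifies this. For a cubic follower, the maximization on a given ball is NP-hard. However, (B) ranges over all $\delta>0$, so a certificate may lose any fixed factor in the radius. This slack turns out to be enough.

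**Theorem 3 (Certificate for cubics).** *Let $p$ be a polynomial of degree at most three on $\mathbb R^n$, and let $\delta>0$. At least one of the following holds.*

1. *There are $\theta>0$ and sums of squares $s_0,s_i,s_i'$ of affine functions such that*
$$-p(v)=\theta+s_0(v)+\sum_{i=1}^n\big[(\delta-v_i)s_i(v)+(\delta+v_i)s_i'(v)\big]. \tag{5.1}$$
*In this case $p<0$ on $[-\delta,\delta]^n$.*

2. *There is a point $v$ with $\|v\|\le4n^4\delta$ and $p(v)\ge0$.*

Certificates of the form (5.1), and their duality with moments, are standard (Lasserre, 2001). The content of Theorem 3 is that the lowest degree suffices, with no loss in value and with a loss in radius that is independent of the coefficients. It is a quantitative counterpart of the tractability of cubic local minima found by Ahmadi and Zhang (2022a).

## 6 Conclusion

We determined the complexity of recognizing local minimax points, and of deciding their existence, for unconstrained polynomial games of every fixed degree. For quadratic games on a box, approximate local minimax points are harder to find than approximate global solutions unless the polynomial hierarchy collapses. A general polynomial-time algorithm must therefore restrict the objective or settle for a weaker notion, such as second-order stationarity. For quadratics on a box we proved hardness only, and their exact complexity class remains open.

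## A Supporting Lemmas

The first lemma is the first-order condition of Jin et al. (2020), stated for feasible directions.

**Lemma 1.** *Let $(x^*,y^*)$ be a local minimax point. If $x^*+se\in X$ for all small $s>0$, then $\nabla_1f(x^*,y^*)^\top e\ge0$.*

*Proof.* Fix a small $\delta>0$. For small $s$, let $y$ be the response to $x^*+se$ given by (B). By (A), $f(x^*,y)\le f^*$. Therefore
$$0\le f(x^*+se,y)-f(x^*,y)=s\big(\nabla_1f(x^*,y^*)^\top e+O(\delta+s)\big).$$
Divide by $s$, then let $s\to0$ and $\delta\to0$. ∎

The next lemma is a standard homogenization.

**Lemma 2.** *Consider a system of integer polynomial equations of bounded degree whose real solutions lie in $[-1,1]^s$. In polynomial time one can compute an integer $\Gamma$ and a tuple $q$ of quadratic forms in $z=(t,Z,V)$ with the following properties.*

1. *If $q(z)=0$, then $\|(Z,V)\|=\Gamma|t|$. In particular, every nonzero root has $t\ne0$.*
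2. *For $t\ne0$, there is a $V$ with $q(t,Z,V)=0$ if and only if $Z/t$ solves the system.*

*Proof.* Introduce a variable for each monomial of degree at least two, up to the degree bound. Define it by a quadratic equation as the product of two earlier variables. The original equations become linear, and at a solution every variable lies in $[-1,1]$.

Let $\Gamma$ be the number of variables so far. Add one more variable, and require the squares of all variables to sum to $\Gamma^2$. Every solution extends to satisfy this equation. Finally, homogenize each equation to degree two using $t$. ∎

The last lemma gives explicit meaning to "$\delta$ small and $\varepsilon$ much smaller".

**Lemma 3.** *Let $\Psi(\zeta,\delta,\varepsilon)$ be a formula as in Fact 2, with scalar $\delta,\varepsilon$. In polynomial time one can compute $e$, in unary, such that $N=2^e$ has the following property. For each real $\zeta$ there is $\delta_0>0$ such that the truth value of $\Psi(\zeta,\cdot,\cdot)$ is constant on*
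$$\Omega=\{(\delta,\varepsilon):\ 0<\delta\le\delta_0,\ 0<\varepsilon\le\delta^N\}.$$
*If there are no parameters $\zeta$, then $\delta_0=2^{-N}$ works.*

*Proof.* Eliminate the quantifiers by Fact 2. Let $D=2^{L^{O(1)}}$ be a power of two bounding the resulting degrees and bit lengths, and put $N=4D$.

Fix $\zeta$ and one resulting polynomial that is not identically zero in $(\delta,\varepsilon)$. Among its monomials $\delta^i\varepsilon^j$, choose one with the smallest $j$ and then the smallest $i$. If $\delta\le1$ and $\varepsilon\le\delta^N$, every other monomial is at most $\delta$ times this one. So for small $\delta_0$, every polynomial has constant sign on $\Omega$.

Without parameters, the chosen coefficient is a nonzero integer. The absolute values of the other coefficients sum to at most $(D+1)^22^D\le2^{3D}$. Hence $\delta_0=2^{-4D}$ suffices. ∎

## B Proof of Proposition 1

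Items 2 and 3 follow the same six steps. Steps 1–5 locate the point near some $P_a$, and Step 6 shows that $a$ is a witness.

**Item 1.** We have $f(P_a)=0$, and $f\le0$ whenever $w=0$. This gives (A′).

Let the leader play $(u,w)$ with $\|(u,w)\|_\infty\le r$. Put $b_i=1$ exactly when $u_i>0$, and choose $c$ such that $F(a,b,c)$ holds. The follower keeps $\alpha=a$ and sets
$$d_i=\max(u_i,0),\qquad \bar d_i=\max(-u_i,0),\qquad t=\|u\|_1.$$
It sets $z_\ell=t$ for true literals and $z_\ell=0$ for false ones. The clause equations then hold with $e_j\in\{0,t,2t\}$, and $\Pi=0$.

Take $(\sigma,\bar\sigma)=(S,0)$ if $w\ge0$, and $(0,S)$ otherwise. Then $f=|w|S\ge0$. Each coordinate has moved by at most $2t\le K\|u\|_\infty\le1/4$, so the response is feasible and (B′) holds.

**Item 2.** Consider a local minimax point.

*Step 1.* Suppose $\sigma>\bar\sigma$. Lemma 1 forces $w=-1$. The direction $(-1,1)$ in $(\sigma,\bar\sigma)$ is feasible and has derivative $\bar\sigma-\sigma+2>0$, contradicting (A). The case $\sigma<\bar\sigma$ is symmetric, so $\sigma=\bar\sigma$.

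*Step 2.* The common value cannot lie in $(0,1)$, because $f$ is strictly convex along $(1,-1)$. It cannot equal $1$, because the direction $(-1,-1)$ would have derivative $4(2-S)+2>0$. Thus $\sigma=\bar\sigma=0$.

*Step 3.* The derivatives in $\sigma$ and $\bar\sigma$ are now $2S+w$ and $2S-w$. Both must be nonpositive, so $w=0$ and $z=0$.

*Step 4.* The derivatives in $d_i$ and $\bar d_i$ are now $2u_i$ and $-2u_i$. Hence $u=0$.

*Step 5.* Since $f$ is strictly convex in each $\alpha_i$, the vector $\alpha$ equals some $a\in\{0,1\}^k$. The point is therefore $P_a$.

*Step 6.* Fix $b\in\{0,1\}^k$. By (B), for small $s>0$ the move $u_i=s(2b_i-1)$, $w=0$ has a response within distance $1/2$ with $f\ge0$. This forces $\Pi=0$. Thus $\alpha$ is Boolean and still equals $a$, and $t\ge\|u\|_1>0$.

In each pair $z_\ell,z_{\neg\ell}$, one coordinate equals $t$ and the other is zero. Declare $\ell$ true if $z_\ell=t$. The products (3.2) make this assignment agree with $a$ and $b$. The clause equations give every clause a true literal. Hence $a$ is a witness.

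**Item 3.** Write $\eta=h^2$. The notation $\lesssim$ hides factors $\nu^{O(1)}$ that do not depend on $h$. We take $h$ to be a sufficiently small inverse power of $\nu$. By (A′), no feasible follower move of size at most $Kr=1/4$ gains more than $h^2$.

*Step 1.* Put $s=(2K+2)h$, and suppose $\sigma-\bar\sigma>s$. If $w\ge-1+h$, let the leader lower $w$ by $h$. Any response allowed by (B′) has $\sigma'-\bar\sigma'>s-2Kh=2h$. By (A′), its value is less than $f^*+\eta-2h^2=f^*-\eta$, which contradicts (B′).

So $w<-1+h$. The follower move $(-s,s)$ is then feasible and gains
$$s(\bar\sigma-\sigma-2w)+s^2\ge s(1-2h)>h^2,$$
again a contradiction. By symmetry, $|\sigma-\bar\sigma|\le s$.

*Step 2.* If both $\sigma$ and $\bar\sigma$ lie in $[2h,1-2h]$, the two moves $\pm(2h,-2h)$ gain $4h^2$ on average. If one exceeds $1-2h$, then both exceed $3/4$, and the move $(-h,-h)$ gains at least $h$. Therefore one is below $2h$, and $\sigma,\bar\sigma\lesssim h$.

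*Step 3.* Raising $\sigma$ or $\bar\sigma$ by $h$ gains $h(2S+w)$ or $h(2S-w)$, respectively, up to an error $\lesssim h^2$. Hence $2S+|w|\lesssim h$, and so $\|z\|_\infty\lesssim h$.

*Step 4.* Raising $d_i$ or $\bar d_i$ by $h$ gains $2hu_i$ or $-2hu_i$, up to an error $\lesssim h^2$. Hence $\|u\|_\infty\lesssim h$.

*Step 5.* If $\alpha_i\in[2h,1-2h]$, the moves $\pm2h$ gain $4h^2$ on average. So $\alpha$ is within $2h$ of a Boolean vector $a$. The whole point is within distance $\lesssim h$ of $P_a$, and therefore $|f^*|\lesssim h$.

*Step 6.* Fix $b$. The leader keeps $w$ and moves to $u_i=(r/2)(2b_i-1)$, a move of size at most $r$. Take the response given by (B′). At the new point,
$$\Pi\le-f+|w|\le|f^*|+\eta+|w|\lesssim h.$$
For small enough $h$ this is at most $\gamma^2$, where $\gamma=r/20$. Every residual in (3.1) is then at most $\gamma$ in absolute value, and every product in (3.2) is at most $\gamma^2$. In particular, $t\ge r/2-2\gamma=8\gamma$.

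Declare $\ell$ false if $z_\ell\le\gamma$. At least one literal of each pair is false, because $z_\ell z_{\neg\ell}\le\gamma^2$. They are not both false, because $z_\ell+z_{\neg\ell}\ge7\gamma$. So this defines an assignment.

If $b_i=1$, then $d_i\ge r/2-\gamma>\gamma$, which makes $\neg b_i$ false. The case $b_i=0$ is symmetric. The new $\alpha$ is within $1/4+2h\le1/2$ of $a$, so the assignment also agrees with $a$. Finally, the three coordinates of each clause sum to at least $7\gamma$, so one of its literals is true. Hence $a$ is a witness. ∎

## C Proof of Theorem 1

**Item 1.** The game (3.3) can be written down in polynomial time. By Proposition 1, it has a local minimax point exactly when a witness exists. Also, $P_a$ is a local minimax point exactly when $a$ is a witness. This proves both hardness claims.

**Item 2.** Run the assumed algorithm on (3.3) with its polynomial time limit, using the parameters of Proposition 1. Round the $\alpha$-block of the output to a Boolean vector, and use the oracle to test whether it is a witness. If a witness exists, the promise holds and Proposition 1 shows that the test succeeds. Otherwise the test cannot succeed. Thus $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$, and the hierarchy collapses.

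**Item 3.** Choose a grid whose points have polynomial bit length, such that rounding either player's move changes $f$ by at most $\epsilon/2$. Threshold questions about the game on this grid are in $\Sigma_2^p$. Bisection and prefix search find an optimal leader move and a best response on the grid. This pair has the stated accuracy. ∎

## D Proofs of Propositions 2 and 3

All solutions of (4.1) have their coordinates in $[-1,1]$, so Lemma 2 applies. For $b\in[0,1]^k$, define the unit vector $\xi(b)$ by $\xi_i=\sqrt{b_i/k}$ and $\xi_{k+i}=\sqrt{(1-b_i)/k}$. Two properties follow directly from (4.1), with $b$ and $c$ ranging over $[0,1]^k$.

- **(S1)** If $\alpha\in[0,1]^k$ and $\forall b\,\exists c\ p(\alpha,b,c)=0$, then $(\alpha,\xi)$ is solvable for every unit vector $\xi$.
- **(S2)** The pair $(\alpha,\pm\xi(b))$ is solvable if and only if $\alpha\in[0,1]^k$ and $\exists c\ p(\alpha,b,c)=0$.

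**Proof of Proposition 2.** At a local minimax point, Lemma 1 gives $\partial_wf=\sigma=0$. At $\sigma=0$ we have $\partial_\sigma f=w$ and $\partial_\sigma^2f=4\|z\|^2$. Condition (A) therefore forces $w=0$ and $z=0$.

Conversely, every point with $z=0$ and $\sigma=w=0$ has value zero. It satisfies (A), since $f\le0$ when $w=0$. It remains to determine when (B) holds.

Suppose $a$ has the stated property, and let the leader play $(U,w)$. If $U=0$, the follower stays put and obtains $f=0$. Otherwise set $t=\|U\|$ and $A=ta$. By (S1) and Lemma 2, these extend to a root $z$ of $q$ with $\|z\|=O(\|U\|)$. Choose $\sigma=\pm\|z\|$ with $w\sigma\ge0$. Then $f=w\sigma\ge0$, so (B) holds.

Now suppose (B) holds, and fix $b\in[0,1]^k$ and $\delta>0$. For small $s>0$, the move $U=s\xi(b)$, $w=0$ has a response with $f\ge0$ and $\|a'-a\|\le\delta$. All the squares in (4.2) must vanish.

Since $z\ne0$, Lemma 2 gives $t\ne0$ and shows that $(a',U/t)$ is solvable. In particular $U/t$ is a unit vector, so it equals $\pm\xi(b)$. By (S2), $a'\in[0,1]^k$ and $p(a',b,c')=0$ for some $c'\in[0,1]^k$. Let $\delta\to0$. By compactness, $a\in[0,1]^k$ and $p(a,b,c)=0$ for some $c\in[0,1]^k$. ∎

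**Proof of Proposition 3.** The follower's unique local maximizer is $y=R(x)$. It is global and depends continuously on $x$. Hence the local minimax points are exactly the pairs $(x,R(x))$ with $x$ a local minimizer of $\Phi$.

Let $(a,z,w)$ be a local minimizer, and consider
$$\varphi(s)=\Phi(a,sz,s^2w)=\tfrac12(\|a\|^2-1)^2+c_2s^2+c_4s^4+c_5s^5,$$
where
$$c_2=\tfrac12\|U-ta\|^2,\qquad c_4=\tfrac12\|q(z)\|^2+\tfrac12(w-t^2)^2,\qquad c_5=tw^2.$$
The condition $\varphi'(1)=0$ reads $2c_2+4c_4+5c_5=0$. Substituting it into the second derivative gives
$$0\le\varphi''(1)=2c_2+12c_4+20c_5=-6c_2-4c_4.$$
Thus $c_2=c_4=c_5=0$. It follows that $w=t^2$ and $t^5=0$, so $t=w=0$. Then $q(z)=0$ gives $z=0$.

The only local minimizers of $\Phi(a,0,0)=\frac12(\|a\|^2-1)^2$ are the unit vectors. So it remains to examine $(a,0,0)$ with $\|a\|=1$, where $\Phi=0$ and $R=0$.

If $a$ is solvable, Lemma 2 gives a root $z$ of $q$ with $t=-1$ and $U=ta$. Then $\Phi(a,sz,s^2)=-s^5<0$ for $s>0$. The point is not a local minimizer.

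If $a$ is not solvable, no $z\ne0$ satisfies both $q(z)=0$ and $U=ta$. By compactness of the unit sphere, there is $\lambda>0$ such that
$$\|q(z)\|^2+\|U-ta'\|^2\ge\lambda\|z\|^4$$
for $\|z\|=1$ and all $a'$ near $a$. The two terms are homogeneous of degrees four and two, so the inequality extends to $\|z\|\le1$.

For $|t|\le1/4$, the bound $w^2\le2(w-t^2)^2+2t^4$ gives $\frac12(w-t^2)^2+tw^2\ge-2|t|^5$. Therefore
$$\Phi(a',z,w)\ge\tfrac\lambda2\|z\|^4-2|t|^5\ge0$$
near $(a,0,0)$, and the point is a local minimizer. ∎

## E Proof of Theorem 3

If no certificate exists, separation yields a linear functional that behaves like an expectation. We show that it agrees on all cubics with a true probability distribution on a larger ball.

By rescaling, assume $\delta=1$. Let $\mathcal C$ be the convex cone generated by $\ell^2$ and $(1\pm v_i)\ell^2$, where $\ell$ ranges over affine functions. We regard it as a subset of the polynomials of degree at most three.

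**Step 1: Separation.** The polynomials $g$ with $M\pm g\in\mathcal C$ for some constant $M$ form a linear space. It contains $1$ and each $v_i$. It contains all quadratics, by the identities
$$1-v_i^2=\tfrac12\big[(1-v_i)(1+v_i)^2+(1+v_i)(1-v_i)^2\big],$$
$$2\pm2v_iv_j=(v_i\pm v_j)^2+(1-v_i^2)+(1-v_j^2).$$
It contains each $v_i\ell^2$, because $\pm v_i\ell^2=(1\pm v_i)\ell^2-\ell^2$. Hence it is the whole space, and $1$ is an interior point of $\mathcal C$.

If $-p$ is an interior point of $\mathcal C$, then $-p-\theta\in\mathcal C$ for some $\theta>0$, and item 1 holds. Otherwise there is a nonzero linear functional $\Lambda$ that is nonnegative on $\mathcal C$ and has $\Lambda(p)\ge0$. Since $1$ is interior, $\Lambda(1)>0$. We normalize so that $\Lambda(1)=1$.

**Step 2: Bounds on the third moments.** Put $\mu_i=\Lambda(v_i)$. Nonnegativity on $\mathcal C$ gives
$$|\mu_i|\le1,\qquad \Lambda(v_i^2)\le1,\qquad |\Lambda((v_i-\mu_i)\ell^2)|\le2\Lambda(\ell^2).$$
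The matrix $\Sigma=\Lambda((v-\mu)(v-\mu)^\top)$ is positive semidefinite and has trace at most $n$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis, with eigenvalues $\tau_1^2,\dots,\tau_n^2$ and $\tau_i\ge0$.

Write $u_i=e_i^\top(v-\mu)$ and $T_{ijk}=\Lambda(u_iu_ju_k)$. Since $\|e_i\|_1\le n$, we have $|\Lambda(u_i\ell^2)|\le2n\Lambda(\ell^2)$. Apply this to both squares in
$$4u_ju_k=(\lambda u_j+u_k/\lambda)^2-(\lambda u_j-u_k/\lambda)^2.$$
This gives $|T_{ijk}|\le n(\lambda^2\tau_j^2+\lambda^{-2}\tau_k^2)$ for every $\lambda>0$. Taking the infimum,
$$|T_{ijk}|\le2n\,\tau_j\tau_k. \tag{E.1}$$

**Step 3: Realizing the third moments.** Put $\rho=n^4$. For each of the at most $n^3$ ordered triples with $T_{ijk}\ne0$, proceed as follows.

By (E.1) and the symmetry of $T$, the numbers $\tau_i,\tau_j,\tau_k$ are positive. Name the three indices so that $\tau_i$ is the largest, and put $\omega=T_{ijk}/(2n\tau_j\tau_k)\in[-1,1]$. Place total mass $\tau_i^2/(3n^3\rho^2)$ uniformly on the four points
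$$\rho\Big(\epsilon_1e_i+\epsilon_2\frac{\tau_j}{\tau_i}e_j+\epsilon_1\epsilon_2\,\omega\frac{\tau_k}{\tau_i}e_k\Big),\qquad \epsilon_1,\epsilon_2\in\{\pm1\}.$$
These points have norm at most $3\rho$, and their first moment is zero. Their second moment matrix is
$$\frac1{3n^3}\big(\tau_i^2e_ie_i^\top+\tau_j^2e_je_j^\top+\omega^2\tau_k^2e_ke_k^\top\big)\preceq\frac{\Sigma}{n^3}.$$
The average of $(\epsilon_1a+\epsilon_2b+\epsilon_1\epsilon_2c)^3$ over the signs is $6abc$. So for a linear form $\ell$ with $\ell_i=\ell(e_i)$, these four points contribute $T_{ijk}\ell_i\ell_j\ell_k$ to the third moment of $\ell$. These formulas also hold when indices coincide.

Summing over the triples gives a measure of mass at most $1/3$. Its first moment is zero, and its third moment of $\ell$ is $\Lambda(\ell(v-\mu)^3)$. Its second moment matrix is diagonal in the eigenbasis and at most $\Sigma$.

**Step 4: Completing the distribution.** Let $\Sigma'\succeq0$ be the missing diagonal part of the second moment. Put mass $\Sigma'_{ii}/(8\rho^2)$ at each of the points $\pm2\rho e_i$. This supplies $\Sigma'$, leaves the odd moments unchanged, and uses mass at most $1/4$. Put the remaining mass at zero, and translate the distribution by $\mu$.

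Cubes of linear forms span the cubic forms. The resulting distribution therefore agrees with $\Lambda$ on every polynomial of degree at most three. It is supported in the ball of radius $3n^4+\sqrt n\le4n^4$. The mean of $p$ is $\Lambda(p)\ge0$, so $p\ge0$ at some support point. ∎

## F Proofs of Theorem 2 and Corollary 1

**Hardness.** By Proposition 2, the quartic (4.2) has a local minimax point exactly when $\exists a\,\forall b\,\exists c\ p(a,b,c)=0$. If $p$ does not depend on $a$, the origin is a local minimax point exactly when $\forall b\,\exists c\ p(b,c)=0$. Fact 1 gives the hardness claims in item 1.

By Proposition 3, (S1) and (S2), the cubic (4.3) has a local minimax point exactly when $\forall b\,\exists c\ p(b,c)=0$ is false. If $p$ does not depend on $b$, consider the point with $a=(1,0,\dots,0)$ and all other variables zero. It is a local minimax point exactly when $p$ has no root in the cube. Fact 1 gives the hardness claims in item 2.

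**Membership.** Suppose we have a formula $W(x,\delta)$ of polynomial size, which may also depend on $(x^*,y^*)$, such that
$$g_\delta(x)\ge f^*\ \Longrightarrow\ W(x,\delta)\ \Longrightarrow\ g_{\kappa\delta}(x)\ge f^* \tag{F.1}$$
for a constant $\kappa$ depending only on $n$. Let $\Psi(\delta,\varepsilon)$ be the formula
$$\big[\forall y:\ \|y-y^*\|\le\delta\Rightarrow f(x^*,y)\le f^*\big]\ \wedge\ \big[\forall x:\ \|x-x^*\|\le\varepsilon\Rightarrow W(x,\delta)\big].$$
Take $N$ and $\Omega$ from Lemma 3.

If (A) and (B) hold, then (F.1) makes $\Psi$ true at some point of $\Omega$, and hence on all of $\Omega$. Conversely, if $\Psi(\delta,\delta^N)$ holds for all small $\delta>0$, then (F.1) gives (A) and (B).

For a rational point there are no real parameters, so recognition is equivalent to $\Psi(2^{-N},2^{-N^2})$. Treating $(x^*,y^*)$ as the parameter $\zeta$, existence is equivalent to
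$$\exists x^*,y^*,\delta_0>0\ \ \forall\delta\in(0,\delta_0]:\ \Psi(\delta,\delta^N).$$
All the powers are defined by polynomially many squaring equations. We place their variables in the universal block and use the equations as hypotheses.

An existential $W$ thus puts recognition in $\Pi_2\mathbb R$ and existence in $\Sigma_3\mathbb R$. A universal $W$ puts them in $\Pi_1\mathbb R$ and $\Sigma_2\mathbb R$. It remains to choose $W$.

*General $f$.* Let $W$ state that some $y$ with $\|y-y^*\|\le\delta$ has $f(x,y)\ge f^*$. This formula is existential and satisfies (F.1) with $\kappa=1$.

*Concave in $y$.* Let $W$ state that, for every $y$,
$$f(x,y)+\nabla_2f(x,y)^\top(y^*-y)+\delta\|\nabla_2f(x,y)\|\ge f^*.$$
The left side is the maximum over the $\delta$-ball of the tangent plane at $y$. By concavity it is at least $g_\delta(x)$, with equality when $y$ maximizes $f(x,\cdot)$ on that ball. So (F.1) holds with $\kappa=1$. The formula is universal, with one extra variable for the norm.

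*Degree at most three in $y$.* Let $W$ state that $p(v)=f(x,y^*+v)-f^*$ has no representation (5.1). Each sum of squares needs at most $n+1$ affine functions. Matching coefficients gives $O(n^3)$ equations of bounded degree, so $W$ is universal and has polynomial size.

The first implication in (F.1) holds because (5.1) forces $p<0$ on the $\delta$-ball. The second holds with $\kappa=4n^4$ by Theorem 3. This completes the proof of Theorem 2.

**Corollary 1.** Hardness follows from the envelope in Proposition 3. For membership, the local minimizers of a quartic $\Phi$ correspond to the local minimax points of $\Phi(x)-y^2$, to which item 2 of Theorem 2 applies. ∎
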